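\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{procedure}[theorem]{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hd}{\{0,1\}^d}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Influence as $\ell_p$ sparsity: A short proof of the minimax
  bounds for monotone functions on $\{0,1\}^d$}
\author{Claude}
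\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cF_K$ be the class of monotone functions $f:\Hd\to[0,1]$ whose
total $L^1$-influence is at most~$K$. \citet{biau2026a} proved that,
given $n$ noisy values at random vertices and under suitable
conditions on $K$ and~$d$,
\[
  c\,\frac{K^2}{(\log n)^{3/2}}
  \;\le\;\inf_{\tilde f}\,\sup_{f\in\cF_K}\E\|\tilde f-f\|_2^2
  \;\le\;C\,\frac{K}{\sqrt{\log n}}.
\]
We give a short, self-contained proof of this theorem, over its whole
range of parameters and with explicit constants. For the upper bound,
we show that the low-degree Fourier coefficients of $f$ lie in an
$\ell_p$ ball with $p<2$ and radius independent of~$d$. Plain hard
thresholding then suffices, with no junta approximation, variable
selection or sample splitting. For the lower bound, the fact that a
given vertex is likely to be missing from the sample replaces the
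packing and Fano's inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

When a response depends on many binary risk factors, it is often
reasonable to assume that switching on a factor cannot lower its mean.
In high dimension this assumption is too weak for consistent
estimation. \citet{biau2026a} proposed to add a bound on the sum of the
average effects of the factors, called the total $L^1$-influence. He
showed that the minimax risk then tends to zero at a logarithmic rate,
even when the number of factors is almost exponential in the sample
size.

His upper bound starts from an approximation of the target by a junta,
that is, a function of few coordinates. One half of the sample is used
to estimate the influences and locate these coordinates, and the other
half to fit a polynomial on them. His lower bound combines a
Varshamov--Gilbert packing, Kullback--Leibler estimates for Gaussian
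noise, and Fano's inequality. Our purpose is to reach the same theorem
without these steps.

\subsection{The model}\label{ssec:model}

Write $\mu$ for the uniform measure on $\Hd$, $X$ for a random vertex
with law~$\mu$, and $\|\cdot\|_q$ for the norm of $L^q(\mu)$. The
unknown function is $f:\Hd\to[0,1]$, and the sample
$\cD_n=\{(X_j,Y_j)\}_{j=1}^n$ is generated by
\[
  Y_j=f(X_j)+\xi_j,\qquad j=1,\ldots,n.
\]
Here the $X_j$ have law $\mu$, the $\xi_j$ are centered with
$\E e^{t\xi_j}\le e^{\sigma^2t^2/2}$ for all $t\in\R$, and these $2n$
variables are independent. An estimator $\tilde f=\tilde f(\cD_n)$ has
risk $R(\tilde f,f):=\E\|\tilde f-f\|_2^2$.

Let $x^{i\to b}$ be the vertex obtained from $x$ by setting $x_i=b$,
and put $\Delta_if(x):=f(x^{i\to1})-f(x^{i\to0})$. The influences of
$f$ are
\[
  I_i(f):=\|\Delta_if\|_1,\qquad
  I(f):=\sum_{i=1}^dI_i(f),\qquad
  I^{(2)}(f):=\sum_{i=1}^d\|\Delta_if\|_2^2 .
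\]
Since $|\Delta_if|\le1$, we have $I^{(2)}(f)\le I(f)$. We call $f$
\emph{monotone} if $\Delta_if\ge0$ for every~$i$, and we set
\[
  \cF_K:=\bigl\{f:\Hd\to[0,1]\;:\;f\text{ monotone},\ I(f)\le K\bigr\}.
\]

\subsection{Main contributions}

We derive the upper bound from one inequality
(Proposition~\ref{prop:sparse}): if $I(f)\le K$ and $K\ge1$, then the
Fourier coefficients $\theta_S$ of $f$ satisfy
\begin{equation}\label{eq:sparse}
  \sum_{|S|\le k}|\theta_S|^{p}\;\le\;4^kK^{3/2},
  \qquad p=\frac{4k}{2k+1}<2,
\end{equation}
for every integer $k\ge1$. This reduces the problem to the estimation
of a sparse vector, which is done by discarding the small empirical
coefficients. For the lower bound we keep Biau's middle-layer
functions, but we draw their values at random and bound the average
error at each vertex directly.

Apart from Parseval's identity and the inequalities of H\"older and
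Markov, the only result we quote is Hoeffding's lemma: a random
variable $U\in[-1,1]$ satisfies $\E e^{t(U-\E U)}\le e^{t^2/2}$ for
all $t\in\R$.

\section{Main results}\label{sec:main}

\subsection{Minimax bounds}

\begin{theorem}[Minimax bounds]\label{thm:main}
Let $n\ge2$ and $d\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.}\; Suppose that $\log d\le n^{1-\varepsilon}$
  with $\varepsilon\in(0,1)$. The estimator $\hat f_n$ of
  Procedure~\ref{proc}, which uses none of $K$, $\sigma$ and
  $\varepsilon$, satisfies for all $K\ge1$
  \[
    \sup_{f\in\cF_K}R(\hat f_n,f)
    \;\le\;\frac{20(1+\sigma^2)}{\sqrt\varepsilon}\,
    \frac{K}{\sqrt{\log n}}.
  \]
\item \textbf{Lower bound.}\; If $0<K\le\sqrt{\log n}$ and
  $d\ge6\log n$, then, whatever the law of the noise,
  \[
    \inf_{\tilde f}\,\sup_{f\in\cF_K}R(\tilde f,f)
    \;\ge\;\frac1{170}\,\frac{K^2}{(\log n)^{3/2}}.
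  \]
\end{enumerate}
\end{theorem}

This contains Theorem~2.1 of \citet{biau2026a}, with
$C=20(1+\sigma^2)/\sqrt\varepsilon$ and $c=1/170$. The proof of~(i)
does not use monotonicity, and (ii) holds even for noiseless
observations.

\subsection{Notation and organization}

We write $[d]=\{1,\ldots,d\}$, and $\log$ is the natural logarithm. We
use twice that a set of $m$ elements has at most $(m+1)^r$ subsets of
size at most~$r$ (list the elements of the subset and pad the list with
blanks). Section~\ref{sec:sparsity} explains the argument and its
sources. Inequality~\eqref{eq:sparse} is proved in
Section~\ref{sec:fourier}, and the two parts of Theorem~\ref{thm:main}
in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Section~\ref{sec:discussion} records some by-products.

\section{The $L^1$-influence as $\ell_p$ sparsity}\label{sec:sparsity}

\citet{biau2026a} likens the condition $I(f)\le K$ to a sparsity
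constraint in linear regression. By~\eqref{eq:sparse}, it does imply
such a constraint in the Fourier basis, and this accounts for the rate.
All the coefficients of degree at most $k$ can be estimated at once to
an accuracy $\tau$ that is a negative power of~$n$. Thresholding them
leaves a squared error of order at most $4^kK^{3/2}\tau^{2/(2k+1)}$,
which is small as long as $k$ is below a small multiple of
$\sqrt{\log n}$. The coefficients of higher degree contribute at most
$K/k$.

\medskip\noindent\textbf{Related work.}

\smallskip
\emph{Regression under an influence budget.}
The only earlier proof of Theorem~\ref{thm:main} that we know is in
\citet{biau2026a}. Its two-stage estimator is close to the algorithm of
\citet{os2007} for monotone Boolean functions. The sequel
\citet{biau2026b} constrains $I^{(2)}(f)$ instead of $I(f)$, and
obtains rates that depend on the ambient dimension or on the number of
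active coordinates.

\smallskip
\emph{Thresholding.}
The use of thresholding over $\ell_p$ balls is classical
\citep{dj1994}. Our estimator, and the plan of analyzing it through an
$\ell_p$ bound, come from \citet{ei2022}, who learn bounded low-degree
polynomials in this way. Their $\ell_p$ bound is the
Bohnenblust--Hille inequality of \citet{dmp2019}. It does not apply
directly here, because the low-degree part of a bounded function can
have a large supremum norm, and \eqref{eq:sparse} takes its place.
\citet[Theorem~2]{eis2023} treat noiseless learning of functions whose
spectrum is concentrated on a small unknown family of low-degree sets.
Together with a junta theorem, their result gives another route to the
noiseless case of the upper bound.

\smallskip
\emph{Analysis of Boolean functions.}
Lemma~\ref{lem:bonami} is the simplest case of the hypercontractive
inequality of \citet{bonami1970}, and its inductive proof is standard
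\citep[Chapter~9]{odonnell2014}. The idea of applying hypercontractivity
to the derivatives of~$f$, as in~\eqref{eq:block} below, is due to
\citet{kkl1988}. We share this step with the junta theorem of
\citet{friedgut1998} and its real-valued versions in \citet{fv2016} and
\citet{biau2026a}. Grouping the sets $S$ by their largest element is
the martingale decomposition used by \citet{rossignol2006} and
\citet{fs2007}.

\smallskip
\emph{Lower bounds in learning theory.}
Assigning random labels and charging the learner for the unobserved
ones is a standard method \citep{ehkv1989}. It was applied to monotone
functions by \citet{bbl1998} and \citet{kunsch2018}.

\section{Fourier analysis and spectral sparsity}\label{sec:fourier}

\subsection{Fourier expansion on the hypercube}

The functions $\chi_S(x):=\prod_{i\in S}(2x_i-1)$, $S\subseteq[d]$, are
an orthonormal basis of $L^2(\mu)$. Thus $f=\sum_S\theta_S\chi_S$ with
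$\theta_S:=\E[f(X)\chi_S(X)]$, and
$\Delta_if=2\sum_{S\ni i}\theta_S\chi_{S\setminus\{i\}}$. Taking means,
and then using Parseval's identity, we get
\begin{equation}\label{eq:identities}
  \E\,\Delta_if(X)=2\theta_{\{i\}},
  \qquad
  I^{(2)}(f)=4\sum_S|S|\,\theta_S^2 .
\end{equation}

\begin{lemma}[Bonami]\label{lem:bonami}
If $h=\sum_Sc_S\chi_S$, then $\|h\|_4^2\le\sum_S3^{|S|}c_S^2$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Write
$h=a+(2x_d-1)b$, where $a$ and $b$ do not depend on $x_d$. By the
Cauchy--Schwarz inequality,
\[
  \E h^4=\E a^4+6\,\E[a^2b^2]+\E b^4
  \le\bigl(\|a\|_4^2+3\|b\|_4^2\bigr)^2 .
\]
Now apply the induction hypothesis to $a$ and $b$.
\end{proof}

\subsection{Spectral sparsity under an influence budget}

\begin{proposition}[Spectral sparsity]\label{prop:sparse}
Let $K\ge1$, and let $f:\Hd\to[0,1]$ satisfy $I(f)\le K$. Then
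\eqref{eq:sparse} holds for every integer $k\ge1$.
\end{proposition}

\begin{proof}
Write $I_i=I_i(f)$ and number the coordinates so that
$I_1\ge\cdots\ge I_d$. Then $iI_i\le K$. Let $\cS_i$ be the family of
sets of size at most $k$ whose largest element is~$i$, so that
$|\cS_i|\le i^{k-1}$, and let $h_i:=\sum_{S\in\cS_i}\theta_S\chi_S$.

Flipping $x_i$ changes the sign of $h_i$. Averaging over $X_i$ first,
and then using H\"older's inequality, $|\Delta_if|\le1$ and
Lemma~\ref{lem:bonami}, we find
\begin{equation}\label{eq:block}
  \|h_i\|_2^2=\E[fh_i]
  \le\E\bigl[|\Delta_if|\,|h_i|\bigr]
  \le\|\Delta_if\|_{4/3}\,\|h_i\|_4
  \le I_i^{3/4}\,3^{k/2}\,\|h_i\|_2 .
\end{equation}
Hence $\sum_{S\in\cS_i}\theta_S^2\le3^kI_i^{3/2}$. Since
$p/2=2k/(2k+1)$, H\"older's inequality gives
\[
  \Bigl(\sum_{S\in\cS_i}|\theta_S|^p\Bigr)^{2k+1}
  \le|\cS_i|\Bigl(\sum_{S\in\cS_i}\theta_S^2\Bigr)^{2k}
  \le3^{2k^2}(iI_i)^{k-1}I_i^{2k+1}
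  \le\bigl(3^k\sqrt K\,I_i\bigr)^{2k+1}.
\]
Take roots, sum over $i$, and add $|\theta_\emptyset|^p\le1$. The total
is at most $3^kK^{3/2}+1\le4^kK^{3/2}$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

\subsection{The estimator}

Put $N:=2n/\log(d+1)$. Under the hypothesis of
Theorem~\ref{thm:main}(i) we have
$\log(d+1)\le1+\log d\le2n^{1-\varepsilon}$, and so
$N\ge n^\varepsilon>1$.

\medskip
\noindent\rule{\linewidth}{0.4pt}
\begin{procedure}[Hard thresholding estimator]\label{proc}
Let $k:=\lfloor\frac15\sqrt{\log N}\rfloor$ and $\tau:=N^{-1/4}$. For
each $S\subseteq[d]$ with $|S|\le k$, compute
\[
  Z_S:=\frac1n\sum_{j=1}^nY_j\,\chi_S(X_j),
  \qquad
  \hat\theta_S:=Z_S\,\one\{|Z_S|>2\tau\}.
\]
The estimator $\hat f_n$ is $\sum_{|S|\le k}\hat\theta_S\chi_S$,
clipped to $[0,1]$.
\end{procedure}
\nopagebreak
\noindent\rule{\linewidth}{0.4pt}

\subsection{Risk analysis}

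\begin{theorem}[Upper bound, detailed version]\label{thm:upper}
Suppose that $N>1$ and $K\ge1$. For every $f:\Hd\to[0,1]$ with
$I(f)\le K$,
\[
  R(\hat f_n,f)\;\le\;\frac{I^{(2)}(f)}{4(k+1)}
  +\frac{3(K+\sigma^2)}{2^k}.
\]
\end{theorem}

\begin{proof}
The loss never exceeds $1$, so we may assume that $3(K+\sigma^2)<2^k$.
Then $k\ge1$, $K\le2^k$ and $1+\sigma^2\le2^k$. Note also that
$N\ge e^{25k^2}\ge2^{32k^2}$.

\medskip\noindent\textbf{Step 1: Accuracy of the empirical
coefficients.}\;
Conditioning on $X_j$ to handle the noise, and applying Hoeffding's
lemma to $f(X_j)\chi_S(X_j)$, we get
$\E e^{t(Y_j\chi_S(X_j)-\theta_S)}\le e^{(1+\sigma^2)t^2/2}$. The
exponential Markov inequality then yields
\[
  \PP\bigl(|Z_S-\theta_S|>\tau\bigr)
  \le2\exp\Bigl(-\frac{n\tau^2}{2(1+\sigma^2)}\Bigr)
  \le2(d+1)^{-2k},
\]
because $n\tau^2=\frac12\sqrt N\log(d+1)$ and
$\sqrt N\ge2^{16k^2}\ge8k(1+\sigma^2)$. Let $\Omega$ be the event that
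$|Z_S-\theta_S|\le\tau$ whenever $|S|\le k$. There are at most
$(d+1)^k$ such sets, so $\PP(\Omega^c)\le2\cdot2^{-k}$.

\medskip\noindent\textbf{Step 2: Error of thresholding.}\;
Suppose that $\Omega$ occurs and $|S|\le k$. If $|Z_S|>2\tau$, then
$|\hat\theta_S-\theta_S|\le\tau\le|\theta_S|$. Otherwise
$|\hat\theta_S-\theta_S|=|\theta_S|\le3\tau$. In both cases
\[
  (\hat\theta_S-\theta_S)^2\le\min(3\tau,|\theta_S|)^2
  \le(3\tau)^{2-p}|\theta_S|^p ,
\]
with $p$ as in~\eqref{eq:sparse}. Now
$3\tau\le3\cdot2^{-8k^2}\le2^{-6k^2}$ and $2-p\ge2/(3k)$, so
$(3\tau)^{2-p}\le16^{-k}$. By Proposition~\ref{prop:sparse},
\[
  \sum_{|S|\le k}(\hat\theta_S-\theta_S)^2
  \le4^{-k}K^{3/2}\le2^{-k}K .
\]

\medskip\noindent\textbf{Step 3: Conclusion.}\;
Clipping does not increase the distance to $f$. By Parseval's identity
and~\eqref{eq:identities},
\[
  R(\hat f_n,f)\le\sum_{|S|>k}\theta_S^2+2^{-k}K+\PP(\Omega^c)
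  \le\frac{I^{(2)}(f)}{4(k+1)}+\frac{K+2}{2^k},
\]
and $K+2\le3K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For $f\in\cF_K$ we have $I^{(2)}(f)\le K$. Moreover,
$2^k\ge k+1\ge\frac15\sqrt{\varepsilon\log n}$.
Theorem~\ref{thm:upper} therefore gives
\[
  R(\hat f_n,f)\le\frac{4(K+\sigma^2)}{k+1}
  \le\frac{20(1+\sigma^2)K}{\sqrt{\varepsilon\log n}},
\]
as required.\qed

\section{Proof of the lower bound}\label{sec:lower}

\subsection{The construction}

Let $m:=\lceil\log_2n\rceil$ and $s:=2m$. As $n\ge2$, we have
$2^s\ge2n$ and $\log n\le s\le6\log n\le d$. For $x\in\Hd$, write
$\bar x:=(x_1,\ldots,x_s)$ and $|\bar x|:=x_1+\cdots+x_s$. The middle
layer $L:=\{z\in\{0,1\}^s:|z|=m\}$ satisfies
\begin{equation}\label{eq:layer}
  \PP(\bar X\in L)=\binom{2m}{m}4^{-m}
  =\prod_{j=1}^m\Bigl(1-\frac1{2j}\Bigr)
  \ge\frac12\prod_{j=2}^m\sqrt{1-\frac1j}
  =\frac1{\sqrt{2s}} .
\end{equation}
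For $\beta\in(0,1]$ and $\omega\in\{0,1\}^L$, define, as in
\citet{biau2026a},
\[
  f_\omega(x):=
  \begin{cases}
    0&\text{if }|\bar x|<m,\\
    \beta\,\omega_{\bar x}&\text{if }|\bar x|=m,\\
    \beta&\text{if }|\bar x|>m.
  \end{cases}
\]
Raising one of the first $s$ coordinates either starts from a vertex
with $|\bar x|<m$ or ends at one with $|\bar x|>m$, so $f_\omega$ is
monotone. Let $\theta_S$ denote its Fourier coefficients.
By~\eqref{eq:identities}, the Cauchy--Schwarz inequality and
$0\le f_\omega\le\beta$,
\begin{equation}\label{eq:budget}
  I(f_\omega)=2\sum_{i=1}^s\theta_{\{i\}}
  \le2\sqrt{s\,\Var(f_\omega(X))}\le\beta\sqrt s .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Draw $\omega$ uniformly, independently of the design and the noise, and
generate the sample from $f_\omega$. Fix an estimator $\tilde f$ and a
vertex $x$ with $\bar x\in L$. The event
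$A:=\{\bar X_j\ne\bar x\text{ for all }j\}$ has probability at least
$1-n2^{-s}\ge1/2$.

Condition on the design, the noise, and all the bits of $\omega$ except
$\omega_{\bar x}$. On $A$, these determine the sample and hence
$\tilde f(x)$, while $f_\omega(x)$ is still uniform on $\{0,\beta\}$.
The conditional mean squared error at $x$ is then at least $\beta^2/4$.
Therefore
\begin{equation}\label{eq:pointwise}
  \E\bigl[(\tilde f(x)-f_\omega(x))^2\bigr]\ge\beta^2/8 .
\end{equation}
Integrating over $x$ and using~\eqref{eq:layer}, we obtain
\begin{equation}\label{eq:bayes}
  \max_\omega R(\tilde f,f_\omega)\ge\frac{\beta^2}{8\sqrt{2s}} .
\end{equation}
Take $\beta:=K/\sqrt s\le1$. By~\eqref{eq:budget}, every $f_\omega$
lies in $\cF_K$. Since $s\le6\log n$ and $8\sqrt2\cdot6^{3/2}<170$, the
right-hand side of~\eqref{eq:bayes} is at least
$K^2/(170(\log n)^{3/2})$.\qed

\section{Discussion}\label{sec:discussion}

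The proof of Theorem~\ref{thm:main} is complete. We close with two
further consequences of the same estimates and one limitation.

\medskip\noindent\textbf{Adaptive minimax bounds.}\;
Theorem~2.2 of \citet{biau2026a} concerns the classes
$\cF_{K,B}:=\{f\in\cF_K:I^{(2)}(f)\le B\}$, and it follows as well.
Suppose first that $1\le B\le K\le\sqrt{\log n}$ and
$\log d\le n^{1-\varepsilon}$. The second term in
Theorem~\ref{thm:upper} is then at most
$6(\sqrt{\log n}+\sigma^2)\,2^{-\sqrt{\varepsilon\log n}/5}$, so the
risk of $\hat f_n$ on $\cF_{K,B}$ is at most
$C(\sigma,\varepsilon)B/\sqrt{\log n}$.

Suppose next that $K\le\sqrt{\log n}$, $0<B\le K^2/\sqrt{\log n}$ and
$d\ge6\log n$, and take $\beta^2:=B/(3\sqrt s)\le1$.
By~\eqref{eq:budget}, $I(f_\omega)^2\le B\sqrt s/3\le K^2$ and
$I^{(2)}(f_\omega)\le\beta I(f_\omega)\le B$. Thus \eqref{eq:bayes}
bounds the minimax risk on $\cF_{K,B}$ from below by $B/(204\log n)$.

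\medskip\noindent\textbf{A sharper lower bound.}\;
Multiplying a function by $\beta$ multiplies its influence by $\beta$
but the squared error by $\beta^2$. It is more economical to meet the
budget by shrinking the support.

\begin{proposition}\label{prop:sharper}
If $1\le K\le\sqrt{\log n}$ and $d\ge36\log n$, then
\[
  \inf_{\tilde f}\,\sup_{f\in\cF_K}R(\tilde f,f)\ge\frac{K}{2200\log n}.
\]
\end{proposition}

\begin{proof}
Take $\beta=1$, and let $r$ be the integer with
$16\sqrt s/K\le2^r<32\sqrt s/K$. From
$2^r\le32\sqrt s\le32^{\sqrt s}$ we get $r\le5\sqrt s$, so
$s+r\le6s\le d$. The functions
$g_\omega(x):=f_\omega(x)\,x_{s+1}\cdots x_{s+r}$ are monotone, and
\[
  I(g_\omega)\le2^{-r}I(f_\omega)+r\,2^{1-r}\le11\sqrt s\,2^{-r}\le K .
\]
The proof of~\eqref{eq:pointwise} applies to $g_\omega$ at every $x$
with $\bar x\in L$ and $x_{s+1}=\cdots=x_{s+r}=1$. Hence
\[
  \max_\omega R(\tilde f,g_\omega)\ge\frac{2^{-r}}{8\sqrt{2s}}
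  \ge\frac{K}{256\sqrt2\,s}\ge\frac{K}{2200\log n}.\qedhere
\]
\end{proof}

Where this bound and Theorem~\ref{thm:main}(i) both apply, they differ
by a factor of order $\sqrt{\log n}$. We do not determine the exact
rate.

\medskip\noindent\textbf{Computational cost.}\;
Procedure~\ref{proc} computes up to $(d+1)^k$ averages, whereas the
estimator of \citet{biau2026a} runs in time polynomial in $n$ and~$d$.
Selecting coordinates beforehand thus remains useful for computation,
although the minimax theorem does not require it.

\end{document}
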